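# The Computational Complexity of Partially Ordered Plans in a Fixed Probabilistic Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the average interpretation, the value of a partially ordered plan is its mean success probability over all consistent orderings. Comparing this value with a threshold is PP-complete when the planning domain is part of the input. We ask which individual domains make the problem hard, and answer the question for every finite domain. Either the order of steps is irrelevant in all sufficiently long plans and evaluation is in P, or evaluation is PP-complete under many-one reductions. For structured plans, built by sequencing, parallel composition and random choice, the boundary is different. We associate with each domain an *interleaving rank* and show that it grows either polynomially or exponentially. Evaluation is in P in the first case and #P-hard in the second. Both boundaries are decidable. When some action has a nonsingular transition matrix, the second boundary is simultaneous triangularizability of the reduced transition matrices.

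## 1. Introduction

Probabilistic planners such as BURIDAN (Kushmerick, Hanks, & Weld, 1995) produce plans whose steps are only partially ordered. Different orderings of such a plan can succeed with different probabilities. Littman, Goldsmith, and Mundhenk (1998) considered valuing the plan by the average of these probabilities, and proved that evaluation is then PP-complete (their Theorem 12).

Their reduction builds a new domain for each Boolean formula. A planner, however, usually evaluates many plans in one domain. Their theorem does not say whether that task is hard in any particular domain, including the four-state sand-castle domain that serves as their example. In this paper, we fix the domain and classify the resulting problems.

The closest earlier work is that of Amarilli and Paperman (2018). They fix a regular language and ask whether *some* ordering of a labeled partial order lies in it, which amounts to optimistic evaluation in a deterministic domain. They settle this for many languages. Brightwell and Winkler (1991) showed that computing the probability that one element precedes another is #P-hard, which gives Turing hardness of average evaluation in some specially chosen domains. Liu and Meng (2026) classify problems of counting orderings according to the ordering constraints allowed. Here the constraints are ordinary precedences, and it is the function being averaged that varies. We know of no earlier classification of this kind, even for deterministic domains.

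### 1.1 Planning Domains

A domain $M$ has $d$ states, a finite action set $A$, a rational stochastic matrix $T_a$ for each action, an initial state, and a set of goal states. A word $w=a_1\cdots a_n$ is a totally ordered plan, with value
$$f(w)=\alpha T_w\beta,\qquad T_w=T_{a_1}\cdots T_{a_n},$$
where $\alpha$ and $\beta$ are the indicator vectors of the initial state and the goal set. To measure the probability of ever visiting a goal, make the goal states absorbing. We extend functions on words linearly to linear combinations of words.

Restrict the $T_a$ to the span of the vectors $\alpha T_w$, and factor out the vectors $x$ such that $xT_w\beta=0$ for all $w$. This gives the *reduced matrices* $\mu(a)$, the minimal representation of $f$ (Schützenberger, 1961). The value $f(Z)$ is a linear function of $\mu(Z)$. Conversely, each entry of $\mu(Z)$ is a fixed finite linear combination of values $f(vZv')$. If $T_a$ is nonsingular, so is $\mu(a)$.

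Our classification uses two notions. We call $M$ *eventually commutative* if $f(w)=f(w')$ whenever $w$ is sufficiently long and $w'$ is a rearrangement of $w$.

For the second, let $w\odot u$ be the *shuffle product*, the sum of all $\binom{|w|+|u|}{|u|}$ interleavings of $w$ and $u$. The *interleaving rank* $\mathrm{rk}(n)$ is the rank of the matrix whose rows are indexed by words $w$, whose columns are indexed by triples of words $(v,u,v')$ with $|u|<n$, and whose entries are
$$f\bigl(v\,(w\odot u)\,v'\bigr).$$
It counts the linear statistics of a subplan that must be retained if fewer than $n$ other steps may be interleaved with it.

### 1.2 Example Domain

In the sand-castle domain, a castle is never lost once built. On the two states without a castle (no moat, moat), the actions have the matrices
$$\rho(\textsf{dig-moat})=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad \rho(\textsf{erect-castle})=\begin{pmatrix}3/4&0\\1/4&1/4\end{pmatrix},$$
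so $f(w)=1-(1,0)\rho(w)(1,1)^{\mathsf T}$. This domain turns out to lie in the hardest class.

### 1.3 Plan Types

A *partially ordered plan* is a finite poset whose elements, the steps, are labeled by actions. Its value is the mean of $f$ over its linear extensions. Extensions that spell the same word are counted separately.

A *structured plan* is an expression built from the empty plan and single actions by three operations. Each generates a random word from the independently generated words of its operands.

- $P;P'$ concatenates the two words.
- $P\parallel P'$ interleaves them uniformly at random.
- $P\oplus_q P'$ takes the first with rational probability $q$, and otherwise the second.

The value is the expectation of $f$. Structured plans without $\oplus$ are exactly the series-parallel partially ordered plans, with the same values.

For either plan type, the *plan-evaluation problem for $M$* asks whether a given plan has value greater than a given rational $\theta$. The domain is not part of the input.

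### 1.4 Complexity Classes

A GapP function is a difference of two #P functions. The classes PP and $\mathrm{C_=P}$ consist of the sets $\{x:g(x)>0\}$ and $\{x:g(x)=0\}$, respectively, for $g\in\mathrm{GapP}$ (Fenner, Fortnow, & Kurtz, 1994). Completeness refers to polynomial-time many-one reductions, and #P-hardness to Turing reductions.

We use an auxiliary problem, MAJFIRST. An instance is a poset $R$ with exactly two minimal elements $y^0,y^1$. Let $p(R)$ be the fraction of its linear extensions that begin with $y^0$. The question is whether $p(R)>1/2$. The Appendix shows that this is PP-complete, and that testing $p(R)=1/2$ is $\mathrm{C_=P}$-complete.

### 1.5 Results Summary

Every domain belongs to exactly one row of Table 1, and the row can be computed from the domain.

| Domain | Partially Ordered Plans | Structured Plans | Example |
|---|---|---|---|
| eventually commutative | in P | in P | commuting actions |
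| otherwise, with polynomial rank | PP-complete | in P | light switch |
| exponential rank | PP-complete | #P-hard | sand castle |

Table 1: Complexity of plan evaluation in a fixed domain

## 2. Partially Ordered Plans

We begin with the tractable case.

**Theorem 1** *If $M$ is eventually commutative, then rearrangement preserves the value of every word longer than $2d$, and plan evaluation for partially ordered plans is in* P. *Eventual commutativity can be tested in time polynomial in the size of $M$.*

**Proof:** Let $U_j$ be the span of the vectors $\alpha T_u$ with $|u|\ge j$, and let $U'_j$ be the span of the vectors $T_v\beta$ with $|v|\ge j$. The spaces $U_j$ decrease and satisfy $U_{j+1}=\sum_aU_jT_a$, so they are constant for $j\ge d$. The same holds for $U'_j$. Eventual commutativity therefore implies
$$U_d\,[T_a,T_b]\,U'_0=0=U_0\,[T_a,T_b]\,U'_d\qquad(a,b\in A).$$
Conversely, these equations give $f(uabv)=f(ubav)$ whenever $|uabv|>2d$, since $u$ or $v$ then has length at least $d$. The equations can be checked by linear algebra.

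A plan with more than $2d$ steps is evaluated on any one ordering, and a smaller plan by enumeration. ∎

In any other domain, there are long words whose order matters. We need such words of a special shape.

Fix an order on $A$. Let $\bar w$ be the sorted rearrangement of $w$, and put $h(w)=f(w)-f(\bar w)$. A *Lyndon word* is a nonempty word that is lexicographically smaller than each of its proper nonempty suffixes. Every primitive word has a Lyndon rotation. The periodicity argument below follows the use of minimal words in bounding the lengths of matrix algebras (Pappacena, 1997).

**Lemma 2** *Suppose $M$ is not eventually commutative. Given $k$ in unary, one can find in polynomial time a word $w=u\ell^mv$ such that $m>k$, the word $\ell$ is Lyndon, the lengths of $u,\ell,v$ are bounded by a constant, and $w$ is the lexicographically least word of its length with $h(w)\ne0$.*

**Proof:** Let $|w|_a$ count the occurrences of $a$ in $w$. The map
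$$\nu(w)=\Bigl(T_w,\ \bigotimes_{a\in A}T_a^{|w|_a}\Bigr)$$
is a homomorphism into an algebra of some fixed dimension $\kappa$, and $h=\varphi\circ\nu$ for a linear functional $\varphi$. The sequence
$$s_n=\sum_{|w|=n}h(w)^2=(\varphi\otimes\varphi)\Bigl(\bigl(\textstyle\sum_a\nu(a)\otimes\nu(a)\bigr)^n\Bigr)$$
satisfies a monic linear recurrence of order $\kappa^2$. It is not eventually zero, so it has no $\kappa^2$ consecutive zeros. Take the first $n\ge\kappa(k+4)$ with $s_n\ne0$, and let $w$ be the least word of length $n$ with $h(w)\ne0$.

Distinct factors of $w$ of the same length have linearly independent images under $\nu$. Otherwise, the image of some factor would be a linear combination of images of smaller words of that length. Substituting these words into $w$ would give $h(w)=0$.

Hence two of the $\kappa+1$ factors of length $n-\kappa$ coincide. Together their occurrences cover a factor that has period at most $\kappa$ and omits fewer than $\kappa$ letters of $w$. Let $\ell$ be the Lyndon rotation of the primitive root of the period. Then $w=u\ell^mv$ with $|\ell|\le\kappa$ and $|uv|<3\kappa$, and so $m>k$.

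Only a constant number of words of length $n$ have this shape. We find $w$ by evaluating $h$ on each. ∎

**Theorem 3** *If $M$ is not eventually commutative, then plan evaluation for partially ordered plans is* PP*-complete. Deciding whether the value equals $\theta$ is $\mathrm{C_=P}$-complete.*

**Proof:** After clearing denominators, the sum of $f(w)-\theta$ over all linear extensions is a GapP function. This gives both upper bounds.

For hardness, let $R$ be an instance of MAJFIRST and write $p=p(R)$. Adding a new greatest element to $R$ preserves $p$, so we can pad $R$ to any larger size. Apply Lemma 2 with $k=|R|$ to obtain $w=u\ell^mv$.

We construct a plan with value $\Psi(p)$, where $\Psi$ is strictly monotone, computable in polynomial time, and determined by $w$. This suffices: set $\theta=\Psi(1/2)$, and exchange the names $y^0,y^1$ beforehand if $\Psi$ is decreasing.

*Case 1: $t=|\ell|\ge2$.* Pad $R$ to $n=m-1$ elements. For each $x\in R$, create a chain spelling $\ell$, and call its first step the *head* of $x$. Order the heads as in $R$. Place a chain spelling $v$ after all these chains. Place a chain spelling $u\ell$ before them, with one exception: its last step $z$ is left incomparable with the head of $y^0$.

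Let $E$ be the number of linear extensions of $R$. By symmetry, each prescribed order of the heads occurs in exactly
$$c=\frac{(nt)!}{(t!)^n\,n!}$$
interleavings of the $n$ chains. Thus $cE$ extensions of the plan put $z$ before the head of $y^0$. In the remaining extensions, that head is the first step of the interleaving, so there are $cpE$ of them.

For a Lyndon word $\ell$, the shuffle product of $n$ copies of $\ell$ equals $n!\,\ell^n$ plus a combination of lexicographically smaller words (Radford, 1979; Reutenauer, 1993, Theorem 6.1). The $n!$ occurrences of $\ell^n$ are accounted for by the concatenations of the chains. Consequently, exactly $E$ extensions of the first kind spell $w$, and the others spell smaller words.

Extensions of the second kind also spell smaller words. They have the first letter of $\ell$ at position $|u\ell|$, where $w$ has the last letter of $\ell$. In a Lyndon word of length at least two, the first letter is smaller than the last.

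Every smaller rearrangement of $w$ has value $f(\bar w)$. The plan therefore has value
$$\Psi(p)=f(\bar w)+\frac{h(w)}{c\,(1+p)},$$
which is strictly monotone.

*Case 2: $\ell$ is a single action $a$.* Since $h(w)\ne0$, the word $w$ is not sorted. Exchanging some adjacent pair gives a smaller word, and hence changes the value. The pair lies in the prefix $ua$ or in the suffix $av$. We use no further property of the lexicographic order, so the two possibilities are mirror images. We treat the suffix.

Number the positions of $av$ from $0$ to $|v|$, and let $\tau_i$ exchange positions $i-1$ and $i$. Choose the least $j$ such that $\tau_j$ changes the value of $ua^mv'$ for some $v'$ of length $|v|$. There are only constantly many candidates. Replace $v$ by this $v'$, and let $f_0\ne f_1$ be the values before and after the exchange.

Pad $R$ to $m$ elements, reverse its order, label all its elements $a$, and write $x_0=y^0$. Place a chain spelling $u$ before it, and a chain $x_1,\dots,x_{|v|}$ spelling $v$ after it. Then delete the comparisons $x_{i-1}<x_i$ for $1\le i\le j$, keeping all other comparisons. Only cover relations are deleted, so the result is a partial order.

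A linear extension of this plan is specified by an extension of the reversed $R$ together with a set of nonoverlapping exchanges from $\tau_1,\dots,\tau_j$. The exchange $\tau_1$ is available only if $y^0$ comes last, which happens in a fraction $p$ of the extensions of the reversed $R$.

Apply the chosen exchanges in decreasing order of index. Each is applied to a word of the form $ua^mv''$, so by minimality of $j$, only $\tau_j$ can change the value. The value is thus $f_1$ if $\tau_j$ is used and $f_0$ otherwise.

Give $\tau_1$ weight $p$ and the other exchanges weight $1$, and weight a set by the product. The total weight $F_i$ of the nonoverlapping subsets of $\{\tau_1,\dots,\tau_i\}$ satisfies
$$F_0=1,\qquad F_1=1+p,\qquad F_i=F_{i-1}+F_{i-2}.$$
The ratios $\pi_i=F_{i-1}/F_i$ satisfy $\pi_1=1/(1+p)$ and $\pi_i=1/(1+\pi_{i-1})$, so each is strictly monotone in $p$. Since $\pi_j$ is the probability that $\tau_j$ is unused,
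$$\Psi(p)=f_1+(f_0-f_1)\pi_j$$
is strictly monotone too. ∎

The continued fraction in Case 2 is of the kind used by Kravitz and Sah (2021) to construct posets with a prescribed number of extensions.

## 3. Structured Plans

The plans in Theorem 3 contain posets whose orderings are already hard to count. Series-parallel orderings are easy to count, so any hardness for structured plans must come from the way the domain responds to interleaving. We first describe that response algebraically.

Over a suitable number field $K$, a change of basis makes $\mu$ block upper triangular with absolutely irreducible diagonal blocks. We call these the *blocks* of $M$. By Burnside's theorem, a block of dimension $e$ maps the free algebra $K\langle A\rangle$ onto the full matrix algebra $\mathrm{M}_e(K)$.

For any matrix representation $\rho$, let $G=\sum_u\rho(u)\,u$, a matrix of power series in the noncommuting variables $A$. Define an algebra homomorphism by $\hat\rho(a)=\rho(a)G$. An interleaving inserts a word into every gap of another word, so
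$$G\,\hat\rho(Z)=\sum_u\rho(Z\odot u)\,u. \tag{1}$$
The constant term of $G$ is the identity. Hence
$$I_n(\rho)=\{Z:\rho(Z\odot u)=0\text{ whenever }|u|<n\}$$
is the two-sided ideal of those $Z$ for which $\hat\rho(Z)$ has no terms of degree below $n$. Associativity of $\odot$ gives
$$I_n(\rho)\odot v\subseteq I_{n-|v|}(\rho)\qquad(|v|\le n). \tag{2}$$
By minimality of $\mu$, the rank $\mathrm{rk}(n)$ is the codimension of $I_n(\mu)$.

Now let $\rho$ be a block. For $Z\in I_n(\rho)$, the degree-$n$ parts of $\hat\rho(Z)$ and of (1) agree. Call this the *leading part* of $Z$. The leading parts form a space closed under multiplication by $\mathrm{M}_e(K)$ on both sides. They are therefore exactly the matrices with entries in some space $V_n$ of homogeneous polynomials of degree $n$. Put $V=\bigoplus_nV_n$.

Let $\Delta$ be the algebra homomorphism with $\Delta a=a\otimes1+1\otimes a$ for $a\in A$. If $\langle\cdot,\cdot\rangle$ is the pairing that makes words orthonormal, then $\langle\Delta F,v\otimes u\rangle=\langle F,v\odot u\rangle$. An element is *primitive* if $\Delta F=F\otimes1+1\otimes F$. We use two classical facts.

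- The primitive elements form the free Lie algebra on $A$, and all its Lie subalgebras are free (Reutenauer, 1993).
- A connected graded cocommutative bialgebra in characteristic zero is generated by its primitive elements (Milnor & Moore, 1965).

**Lemma 4** *Each block is either* thin, *meaning that $V=K$ or $V=K[L]$ for one homogeneous primitive $L$, or* thick, *meaning that some $V_r$ contains three linearly independent primitive elements.*

**Proof:** We have $V_0=K$, and $V_iV_j\subseteq V_{i+j}$ because $\hat\rho$ is a homomorphism.

Let $F$ be an entry of the leading part of $Z\in I_n$. By (2), for $|v|\le n$ the polynomial $\sum_u\langle F,v\odot u\rangle u$ is the corresponding entry of the leading part of $Z\odot v\in I_{n-|v|}$. Hence $\Delta V\subseteq K\langle A\rangle\otimes V$. Since $\Delta$ is symmetric, $\Delta V\subseteq V\otimes V$.

Thus $V$ is a graded subbialgebra, and it is generated by its graded Lie algebra $\mathfrak g$ of primitive elements. If $\dim\mathfrak g\le1$, the block is thin.

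Otherwise, take two independent homogeneous elements of $\mathfrak g$. The Lie algebra they generate is free and has dimension greater than one, so they generate it freely. The brackets that use each generator three times have a common degree, and by Witt's formula they span a space of dimension $\bigl(\binom63-\binom21\bigr)/6=3$. ∎

**Theorem 5** *If all blocks of $M$ are thin, then $\mathrm{rk}(n)=O(n^d)$. Otherwise, $\mathrm{rk}(n)=2^{\Omega(n)}$.*

**Proof:** For a thick block $\rho$, products of three independent elements of $V_r$ give $\dim V_{rk}\ge3^k$. Since $I_n(\mu)\subseteq I_n(\rho)$, we have $\mathrm{rk}(n)\ge\dim V_j$ for every $j<n$.

Suppose all blocks are thin, and discard terms of degree $n$ or more. For each block $\rho$, the image of $\hat\rho$ now has dimension at most $d^2n$. The matrices $\hat\mu(a)$ are block upper triangular with diagonal blocks $\hat\rho(a)$. Each block entry of $\hat\mu(w)$ is thus a sum of products of at most $d$ factors of the form $\hat\rho(w')$, separated by off-diagonal blocks of the $\hat\mu(a)$. The separators come from a fixed finite list, so these products span a space of dimension $O(n^d)$. ∎

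This gap in growth determines the complexity. The algorithm below chooses bases of words as in Tzeng's (1992) equivalence test.

**Theorem 6** *If the interleaving rank is polynomially bounded, the value of a structured plan can be computed in polynomial time.*

**Proof:** Work over $\mathbb Q$ and write $I_n=I_n(\mu)$. The bilinear form
$$(Z,Z')_n=\sum_{|u|<n}\operatorname{tr}\bigl(\mu(Z\odot u)\,\mu(Z'\odot u)^{\mathsf T}\bigr)$$
is positive semidefinite with kernel $I_n$.

Suppose $Z=w\odot w'$ for words $w,w'$, possibly empty. Each entry of $\mu(Z\odot u)$, as a function of $u$, is computed by a weighted automaton of polynomial size. Its state records a matrix index and positions in $w$ and $w'$, and it consumes their letters by acyclic silent moves. The product construction therefore computes $(Z,Z')_n$ in polynomial time for any two elements of this form.

Let the input plan contain $N$ occurrences of actions. For $m,n\le N+1$, compute a set $B_{m,n}$ of words of length $m$ that forms a basis, modulo $I_n$, for the span of all such words. Because $I_n$ is an ideal, $B_{m+1,n}$ can be selected from $B_{m,n}A$ using Gram matrices. Each basis has at most $\mathrm{rk}(n)$ elements. Solving a Gram system expresses any word, or shuffle of two words, in the basis of the appropriate length.

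For a subplan $P$ with $N_P$ occurrences of actions and for $m\le N_P$, put
$$Z_{P,m}=\sum_{|w|=m}\Pr(P\text{ generates }w)\,w.$$
Working upward through the expression, we compute the coordinates of $Z_{P,m}$ modulo $I_{N-N_P+1}$. A random choice takes linear combinations of the operands' representatives. A sequence takes sums of their products, which is valid modulo an ideal. For $P=P_1\parallel P_2$,
$$Z_{P,m}=\sum_{m_1+m_2=m}\binom m{m_1}^{-1}Z_{P_1,m_1}\odot Z_{P_2,m_2}.$$
An error in $I_{N-N_{P_1}+1}$ is shuffled with words of length at most $N_{P_2}$, so by (2) it contributes only to $I_{N-N_P+1}$. The same holds for the other operand. In each case, we then reduce the polynomially many terms to the new basis.

The probabilities in $Z_{P,m}$ have a common denominator with polynomially many bits. Its coordinates are thus the unique solution of a Gram system with polynomial-size entries, so all numbers remain of polynomial size. At the root, we know $\sum_m Z_{P,m}$ modulo $I_1=\ker\mu$, and this determines the value. ∎

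For the converse, one thread forces the other threads to spell a chosen word. Amarilli and Paperman (2018) use a thread for a similar purpose in their shuffle reductions. Here Lemma 4 supplies a suitable signed thread for every thick block.

**Theorem 7** *If the interleaving rank is not polynomially bounded, plan evaluation for structured plans is* #P*-hard.*

**Proof:** We first show that it is #P-hard to compute
$$S=\langle y,\ t_1\odot\cdots\odot t_k\rangle$$
for words over $\{0,1,2\}$ with $|y|=\sum_j|t_j|$. (For the decision version, see Warmuth & Haussler, 1984.)

Take a bipartite graph with sides $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$ and positive degrees $d_i$. Write $[i]=01^i2$. Use one thread $[i][j]$ for each edge $ij$ with $i<j$, and let
$$y=[1][2]\cdots[2n]\ [1]^{d_1-1}\cdots[2n]^{d_{2n}-1}.$$
In an interleaving that spells $y$, each codeword comes from a single thread, since inductively only the thread that supplied its $0$ can supply a $1$ or $2$. The first $2n$ codewords select a perfect matching. The rest can then be supplied in $\prod_i(d_i-1)!$ ways. Thus $S$ determines the number of perfect matchings, which is #P-hard to compute (Valiant, 1979).

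Let $\rho$ be a thick block. After a change of basis among three independent primitive elements of $V_r$, there are primitive $L_0,L_1,L_2\in V_r$ and words $\ell_0,\ell_1,\ell_2$ of length $r$ with $\langle L_i,\ell_j\rangle=\delta_{ij}$. Choose $Z_i\in I_r(\rho)$ with leading part $L_i\cdot\mathrm{Id}$. These objects depend only on $M$.

Let $\lambda$ substitute $\ell_i$ for each symbol $i$. Put $N=|y|$ and $Q=\lambda(t_1)\odot\cdots\odot\lambda(t_k)$, which is homogeneous of degree $rN$. Leading parts multiply, so (1) gives
$$\rho\bigl((Z_{y_1}\cdots Z_{y_N})\odot Q\bigr)=\langle L_{y_1}\cdots L_{y_N},Q\rangle\,\mathrm{Id}=S\cdot\mathrm{Id}. \tag{3}$$
For the second equality, iterate $\Delta$ to obtain $k$ tensor factors. Since the $L_i$ are primitive, this distributes $L_{y_1},\dots,L_{y_N}$ among the threads in all possible ways. A distribution contributes $1$ if each thread $j$ receives the index sequence $t_j$, and $0$ otherwise.

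It remains to compute the left side of (3) by evaluating plans. Binary search recovers exact values from threshold queries. The values of finitely many plans $v;P;v'$ then give the expectation of $\mu$, and hence of $\rho$, on the word generated by $P$.

Let $w_1,\dots,w_s$ be the words occurring in the $Z_i$, and let $q_0,q_1,q_2$ be probability vectors on these words. Form a sequence of $N$ independent random choices, of which the $i$th has distribution $q_{y_i}$. Run it in parallel with the threads $\lambda(t_j)$. If $E$ is the number of interleavings of those threads, the expectation of $\rho$ is
$$\sum_{j_1,\dots,j_N}\Bigl(\prod_{i=1}^Nq_{y_i,j_i}\Bigr)\frac{\rho\bigl((w_{j_1}\cdots w_{j_N})\odot Q\bigr)}{E\binom{rN+\sum_i|w_{j_i}|}{rN}}.$$
This is a polynomial of degree at most $N$ in $3s=O(1)$ variables, and it is homogeneous in each vector $q_i$. By rescaling, we obtain its values on $\{1,\dots,N+1\}^{3s}$ and can interpolate it.

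Each monomial determines its displayed denominator. Multiply each coefficient by that denominator, and substitute the coefficients of $Z_i$ for $q_i$. The result is (3). ∎

## 4. Recognizing Tractable Domains

Although interleaving rank concerns words of all lengths, a finite test determines its growth.

**Theorem 8** *It is decidable whether a given domain has polynomially bounded interleaving rank.*

**Proof:** The blocks can be computed over the algebraic numbers. Fix a block $\rho$ of dimension $e$, and let
$$\mathrm{St}(x_1,\dots,x_{2e})=\sum_\sigma\operatorname{sgn}(\sigma)\,x_{\sigma(1)}\cdots x_{\sigma(2e)}.$$
This polynomial vanishes on $e\times e$ matrices over any commutative ring (Amitsur & Levitzki, 1950). We claim that $\rho$ is thin if and only if
$$\hat\rho\bigl(\mathrm{St}(w_1,\dots,w_{2e})\bigr)=0\quad\text{for all words }w_i\text{ shorter than }2e^2. \tag{4}$$
By (1), each equation is a zero test for weighted automata, and so is decidable.

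Matrix units lift modulo nilpotent ideals. Thus $K\langle A\rangle/I_n\cong\mathrm{M}_e(S_n)$ for a filtered local algebra $S_n$, whose associated graded algebra is $V$ modulo terms of degree at least $n$. If $\rho$ is thin, each $S_n$ is generated by one element and is commutative. This gives (4).

If $\rho$ is thick, then $V$ is noncommutative. Take the least $n$ for which $S_n$ is noncommutative, and let $\mathfrak m$ be its maximal ideal. All commutators lie in the last layer of the filtration, so they are annihilated by $\mathfrak m$ on both sides. It follows that $\mathfrak m^2$ is central. The entries of $\mathrm{St}$ are multilinear in its matrix arguments, and each is a sum of terms containing a commutator of entries. Therefore $\mathrm{St}$ on $\mathrm{M}_e(S_n)$ depends on its arguments only modulo $\mathrm{M}_e(\mathfrak m^2)$, which is the image of $I_1^2$.

Words shorter than $e^2$ span $K\langle A\rangle$ modulo $I_1$. Multiplying two of the resulting reduction relations shows that words shorter than $2e^2$ span it modulo $I_1^2$. Hence (4) would make $\mathrm{St}$ vanish on all of $\mathrm{M}_e(S_n)$. But for noncommuting $x,y\in S_n$ and matrix units $E_{ij}$,
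$$\mathrm{St}(xE_{11},yE_{11},E_{12},E_{22},E_{23},\dots,E_{ee})=(xy-yx)E_{1e}\ne0.$$
So (4) fails. ∎

One nonsingular action is enough to give a more familiar criterion.

**Theorem 9** *Each of the following conditions implies the next:*

1. *$M$ is eventually commutative;*
2. *the reduced matrices are simultaneously triangularizable over $\mathbb C$;*
3. *the interleaving rank is polynomially bounded.*

*If some reduced matrix is nonsingular, then conditions 2 and 3 are equivalent.*

**Proof:** Let $J$ be the ideal generated by the elements $ab-ba$. Under condition 1, Theorem 1 shows that $f$ vanishes on the ideal $J^{d+1}$, so $\mu$ does too. Each block maps $J$ to a nilpotent ideal of $\mathrm{M}_e(K)$, which must be zero. Hence every block has dimension one, and this is condition 2.

For a block of dimension one, every $\hat\rho(Z)$ is a power series in the single linear form $\sum_a\rho(a)a$. Such a block is thin, so condition 2 implies condition 3.

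For the last assertion, let $\rho$ be a thin block of dimension $e$ in which $C=\rho(c)$ is nonsingular. We show that $e=1$.

Let $q$ be the minimal polynomial of $C$. Then $q(c)\in I_1$. Since $c^k\odot c=(k+1)c^{k+1}$, we have $\rho(q(c)\odot c)=C^2q'(C)\ne0$. Thus $V=K[L]$ for a linear form $L$ with nonzero coefficient on $c$.

Let $\mathcal B$ be the algebra of matrices that agree with elements of the image of $\hat\rho$ up to arbitrarily high degree. The lowest-degree part of a nonzero element of $\mathcal B$ is a constant matrix times a power of $L$. Hence setting all variables other than $c$ to zero is injective on $\mathcal B$.

Modulo any degree, the inverse of $\hat\rho(c)$ is a polynomial in $\hat\rho(c)$. Put $D=C^{-1}$ and $H_a=\rho(a)D$, so that $H_c=\mathrm{Id}$. Then $\mathcal B$ contains
$$X=\hat\rho(c)^{-1}=D-\sum_aH_a\,a\qquad\text{and}\qquad H_a=\hat\rho(a)X.$$
Let $\delta=[D,\cdot\,]$ act on $\mathrm{M}_e(K)$, and let $\chi$ be its characteristic polynomial. Write $\operatorname{ad}X=[X,\cdot\,]$. Setting the other variables to zero turns $X$ into $D-c$, and so turns $(\operatorname{ad}X)^kH_a$ into the constant $\delta^kH_a$. By injectivity,
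$$\chi(\operatorname{ad}X)H_a=0. \tag{5}$$

Fix $a$, and suppose some $\delta^jH_a$ fails to commute with some $H_b$. Take $j$ least. Then $j<e^2$ and $b\ne c$. For $k\le j$, the matrix $(\operatorname{ad}X)^kH_a$ is constant. For $k>j$, induction shows that it has degree at most $k-j$ and coefficient $\pm[H_b,\delta^jH_a]$ on the word $c^{k-j-1}b$. The induction uses the fact that its coefficients on positive powers of $c$ are zero. Since $\chi$ is monic of degree $e^2$, this contradicts (5).

Thus $[H_b,\delta^jH_a]=0$ for all $a,b,j$. Applying the derivation $\delta$ repeatedly shows that all the matrices $\delta^jH_a$ commute. Together with $D$, they span a solvable Lie algebra. By Lie's theorem this algebra has a common eigenvector, which is also an eigenvector of every $\rho(a)=H_aD^{-1}$. Absolute irreducibility gives $e=1$. ∎

## 5. Applications

We now locate three small domains in Table 1.

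### 5.1 Light Switch

In a two-state domain, the all-ones vector is a common eigenvector, so the matrices are simultaneously triangularizable. Structured plans are therefore tractable in every two-state domain. General partially ordered plans need not be. Take the deterministic actions $\textsf{on}$ and $\textsf{off}$, with the goal that the light is on at the end. The last action always matters, so evaluation is PP-complete.

### 5.2 Sand Castle

The commutator of the two matrices in Section 1.2 has determinant $1/64$, so they have no common eigenvector. The reduced representation is therefore $1\oplus\rho$. It is nonsingular and not triangularizable. By Theorems 3, 7 and 9, evaluating sand-castle plans is PP-complete for partial orders and #P-hard for structured plans.

### 5.3 Ladder

The nonsingularity assumption in Theorem 9 cannot be dropped. Let a state consist of a level in $\{1,2,3\}$ and a sign. The initial state is $(2,+)$, and the goal is to finish with sign $+$. Action $a$ moves up. Action $b$ moves down, flipping the sign when it leaves level 3. An action that would leave the ladder keeps the level and chooses the sign uniformly at random. Then
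$$f(w)=\tfrac12+\tfrac12(0,1,0)\rho(w)(1,1,1)^{\mathsf T},\qquad\rho(a)=E_{12}+E_{23},\qquad\rho(b)=E_{21}-E_{32}.$$
The matrix $\rho(ab)$ is diagonal with distinct eigenvalues, and the actions connect all levels. Hence $\rho$ is a block of dimension three, and the reduced matrices are not triangularizable.

Let $L=ba-ab$ and $g=\sum_kL^k$. Splitting walks at their visits to level 2 shows that each entry of $G$ is a constant plus $\pm xgx'$, with $x,x'\in\{1,a,b\}$. Since $L$ is primitive,
$$\Delta g=\sum_j\Bigl(\sum_i\tbinom{i+j}jL^i\Bigr)\otimes L^j.$$
Only $O(n)$ of these tensors have a right factor of degree below $n$. As $\rho(w\odot u)=\langle\Delta G,w\otimes u\rangle$, it follows that $\mathrm{rk}(n)=O(n)$. Structured plans are tractable in this domain.

## 6. Conclusions

Finite probabilistic domains fall into three effectively recognizable classes under the average interpretation. For general partial orders, any persistent dependence on order makes evaluation PP-complete. For structured plans, hardness appears exactly when some block responds to two independent Lie polynomials in the interleaved actions. The lower bounds concern exact comparison with a threshold, and do not preclude additive estimates by sampling.

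One question remains open. Theorem 6 applies in particular to ordinary series-parallel plans, but the reduction in Theorem 7 uses random choices in one thread. We have not shown that these choices can be removed in every domain of exponential rank.

## Appendix A. Complexity of MAJFIRST

Brightwell and Winkler (1991) proved Turing hardness for counting linear extensions. Chan and Pak (2024) showed that equality of two such counts is outside the polynomial hierarchy unless the hierarchy collapses. Theorem 3 needs a many-one statement, so we include a proof. It uses the parity gadget of Cai, Fürer, and Immerman (1992). Expressing a signed count as a difference of two unsigned counts follows Curticapean's (2016) treatment of matchings.

**Theorem 10** MAJFIRST *is* PP*-complete, and deciding whether $p(R)=1/2$ is $\mathrm{C_=P}$-complete.*

**Proof:** Let $n_a$ count the extensions that begin with $y^a$. The difference $n_0-n_1$ is a GapP function, which gives membership. For hardness, let $g$ be the value of a GapP function on a given input. We construct $R$ so that $n_0-n_1$ is a positive multiple of $g$.

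*A signed 2-CNF formula.* The parsimonious Cook–Levin reduction gives a CNF formula $\phi$ with $g=\sum_{x\models\phi}(-1)^{x_1}$, where $x_1$ records rejection. Replace each clause $C$ by a new variable $z_C$ and the clauses $\neg z_C\vee\neg\lambda$ for the literals $\lambda\in C$. The sum of $(-1)^{z_C}$ over the permitted values of $z_C$ is $1$ if $C$ is satisfied and $0$ otherwise. We obtain a formula $\psi$ on variables $v_1,\dots,v_m$, with two distinct variables per clause, and an index set $B$ such that
$$g=\sum_{v\models\psi}(-1)^{\sum_{j\in B}v_j}.$$

*The poset.* Put $n=2m$. Create pairs $y,p_0,\dots,p_n,r_1,\dots,r_n$, where a pair $x$ consists of elements $x^0,x^1$. The remaining elements and the generating relations are as follows.

1. Put $y^a<p_0^a$ for $a=0,1$, and $p_n^0<p_n^1$.
2. Both elements of $y$ precede all elements of $p_1,\dots,p_n,r_1,\dots,r_n$. Both elements of $r_i$ precede both elements of $r_{i+1}$.
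3. For $1\le i\le n$ and bits $a,b,c$ with even sum, add a *parity element* above $p_{i-1}^a$, $r_i^b$ and $p_i^c$.
4. For each variable $v_j$, add two *links* $\ell_j^0,\ell_j^1$ above $r_j^0$. Each is below $r_{m+j}^1$, except that for $j\in B$ the link $\ell_j^1$ is below $r_{m+j}^0$ instead.
5. If a clause forbids $(v_j,v_k)=(a,b)$, with $j<k$, put $\ell_j^a<\ell_k^{1-b}$.

These relations are acyclic, and $y^0,y^1$ are the only minimal elements.

Give every element a time in $[0,1]$. A pair $x$ is described by the interval between its two times and an orientation $\sigma(x)$, which is $+1$ if $x^0$ is earlier and $-1$ otherwise. Each linear extension occupies volume $1/|R|!$. Hence $(n_0-n_1)/|R|!$ is the integral of $\sigma(y)$ over the order-preserving time assignments. We evaluate this integral with all intervals held fixed, subject to item 2.

*The parity elements.* Integrating out the four parity elements of index $i$ gives a product of four terms, each equal to one minus the maximum of three times. Let $\xi_1<\xi_2<\xi_3$ be the right endpoints of the intervals of $p_{i-1},r_i,p_i$. Let $\xi_0$ be their largest left endpoint, and put $\eta_k=1-\max(\xi_0,\xi_k)$.

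The product is $\eta_0\eta_2\eta_3^2$ if the three orientations multiply to $+1$, and $\eta_1\eta_2\eta_3^2$ otherwise. It therefore has the form
$$E_i+\sigma(p_{i-1})\sigma(r_i)\sigma(p_i)\,O_i,$$
where $E_i$ and $O_i$ depend only on the intervals. Here $O_i\ge0$, and $O_i>0$ almost everywhere that the three intervals share an interior point.

Similarly, the indicator of the two relations $y^a<p_0^a$ has the form $E_0+\sigma(y)\sigma(p_0)O_0$. Here $O_0=1/2$ if the endpoints alternate in the order $y,p_0,y,p_0$, and $O_0=0$ otherwise.

Multiply these factors by $\sigma(y)$, and sum successively over the orientations of $y,p_0,\dots,p_{n-1}$. Each summation cancels one term $E_i$. Since $\sigma(p_n)=1$, what remains is
$$2^{n+1}\prod_{i=0}^nO_i\ \prod_{i=1}^n\sigma(r_i).$$

*The links.* Let $J_1<\cdots<J_n$ be the intervals of $r_1,\dots,r_n$. Fix the times of the links, and sum over $\sigma(r_i)$. The two terms cancel unless a link attached to $r_i$ lies in $J_i$. So for each $j$, one link must lie in $J_j$ and the other in $J_{m+j}$. Define $v_j=a$ when $\ell_j^a$ is the later one.

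Item 4 now forces every $\sigma(r_i)$ to be $+1$, except that $\sigma(r_{m+j})=-1$ when $j\in B$ and $v_j=1$. A relation in item 5 fails exactly when its first link is in its later interval and its second link is in its earlier interval. This happens exactly when the clause is violated. The link times for each assignment occupy volume $\prod_i|J_i|$. Consequently,
$$\frac{n_0-n_1}{|R|!}=g\cdot2^{n+1}\int\prod_{i=0}^nO_i\prod_{i=1}^n|J_i|,$$
where the integral is over the intervals permitted by item 2.

The integrand is nonnegative. It is positive on the nonempty open set where the endpoints of $y$ and $p_0$ alternate and the interval of every $p_i$ contains all of $J_1,\dots,J_n$. Thus $n_0-n_1$ is a positive multiple of $g$. ∎
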